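\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{example}{Example}[theorem]
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{property}{Property}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\cost}{\mathcal{C}}
\newcommand{\Tot}{\mathcal{E}}
\newcommand{\Tri}{\mathcal{T}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dv}{div}

\title{When Stein's Lemma Beats Every Reparameterization Trick}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stein's lemma and the reparameterization trick both turn the gradient of an expectation into the expectation of a gradient, and they are often treated as two views of one estimator.
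In this work, we determine how far apart they can be.
For a mixture of $K$ fixed unit Gaussians in the plane, we give a curve of weights along which a Stein identity has bounded variance while every reparameterization has variance $\exp(\Omega(K^2))$.
We then consider Gaussian mixtures with component variance $\sigma^2$ whose means lie on a smoothly varying compact manifold.
Stein's lemma always gives bounded gradients for these mixtures.
The least variance of a reparameterization is exponential in $\sigma^{-2}$, of order $\sigma^{-2}$, or bounded, and one topological integer decides which.
The middle case occurs for distributions with no bottleneck.
The same integer gives the best possible tail exponent of the gradient and the sharp trade-off between sampling error and each moment of order above one.
The lower bounds allow any noise distribution and any architecture, and they also apply to the Bingham exponential family.
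\end{abstract}

\section{Introduction}

Gradient identities obtained from Stein's lemma \citep{stein} have the form
\begin{equation}\label{eq:stein}
\nabla_\theta \E_{q_\theta}[h(z)]=\E_{q_\theta}\big[v_\theta(z)^T\nabla_z h(z)\big],
\end{equation}
where the field $v_\theta$ does not depend on $h$.
The reparameterization trick \citep{kingma} produces such an identity by differentiating a sample $Z_\theta\sim q_\theta$ at fixed noise.
\citet{lin} use Stein's lemma to derive the reparameterization gradients of Gaussians and Gaussian variance-mean mixtures, as well as the implicit gradients of \citet{figurnov}.
Their connection raises the converse question: if a family has a Stein identity with low variance, does it have a reparameterization with low variance?
When $\theta$ ranges over an interval, the superposition principle gives a positive answer \citep[Theorem 8.2.1]{ags}.
With several parameters, that principle fails for a family of two-point laws \citep{lav19}.
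However, a smooth family of Gaussian mixtures always has a reparameterization, so the question for mixtures is how much the best one loses.

In this work, we answer this question for Gaussian mixtures whose means lie on a smoothly varying compact manifold.
We attach an integer $k$ to the family, namely the least dimension of a set of parameters over which no mean can be chosen continuously.
As the component variance $\sigma^2$ tends to zero, the second moment of the gradient behaves as follows.
\begin{center}
\begin{tabular}{llcc}
\toprule
Index & Example of the set of means & Stein's lemma & Best reparameterization\\
\midrule
$k=1$ & two antipodal points & $O(1)$ & $\exp(\Theta(\sigma^{-2}))$\\
$k=2$ & a great circle & $O(1)$ & $\Theta(\sigma^{-2})$\\
$k\ge3$ & a great sphere of dimension at least two & $O(1)$ & $O(1)$\\
\bottomrule
\end{tabular}
\end{center}
Thus the two methods are comparable exactly when $k\ge3$.
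The second row shows that a uniform Poincar\'e inequality does not guarantee a good reparameterization.
Our main theorem also covers all moments of order above one and samplers that are only approximately correct.
Moreover, we exhibit the gap in two standard parameterizations: the weights of a finite mixture and the natural parameter of an exponential family.

The lower bounds concern a single sampler that is used for all parameter values.
Examples are the implicit reparameterization trick, a conditional normalizing flow, and a conditional diffusion model with a fixed seed.
One can avoid the bounds by switching among local samplers, which is what the Stein identity below does, or by adding redundant parameters when the application allows it.

\section{Related Works}

\citet{graves} and \citet{figurnov} reparameterize mixtures through conditional distribution functions.
\citet{jo} and \citet{jk} describe the fields in \eqref{eq:stein} by a transport equation and construct fields that improve on particular reparameterizations.
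These works do not give lower bounds over all reparameterizations.

The closest result is due to \citet{lav19}.
Answering a question of \citet{brenier}, he shows that the uniform law on the two complex square roots of $\theta$ has finite Dirichlet energy but is not a superposition of Sobolev maps of finite energy; see also \citet{lav24}.
Our case $k=1$ rests on his mechanism.
\citet{li} show that no simultaneous coupling of all planar laws is within a constant of the optimal quadratic cost.
Continuous and smooth samplers are constructed by \citet{moser}, \citet{bc} and \citet{jost}.
To our knowledge, neither the classification of the optimal moments nor the gap without bottlenecks has appeared before.

In machine learning, \citet{dym} give topological obstructions to continuous canonicalization.
\citet{salmona} and \citet{tam} give lower bounds on the derivative of a generator with respect to its noise.
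We differentiate with respect to the parameter and leave the noise unrestricted.

Our proofs borrow from the theory of Sobolev maps between manifolds.
Restriction to generic skeleta and singularities on dual skeleta are due to \citet{white}, \citet{bethuel} and \citet{hanglin}.
The logarithmic cost of a vortex is classical \citep{bbh,jerrard}.
The additional task here is to build a random map that has a prescribed law, and attains the optimal order of the moments, at every parameter value.

\section{Smoothness Assumptions}

The parameter space $\Theta$ is a smooth Riemannian manifold.
We write $|\cdot|$ for the Euclidean or Frobenius norm, and $G$ for a standard Gaussian vector independent of all other variables.

\begin{defn}
A sampler is a jointly measurable random map $\theta\mapsto Z_\theta\in\R^d$, on any probability space, whose paths are almost surely in $W^{1,1}_{\rm loc}(\Theta)$.
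Its derivative in $\theta$ is denoted by $\nabla Z_\theta$.
\end{defn}

In other words, the paths have versions that are absolutely continuous on almost every line and have locally integrable derivatives.
We do not assume that a sampler is invertible or computable.

From Section \ref{sec:general} on, $\Theta$ is compact, connected and without boundary, unless stated otherwise.
Its dimension is $p\ge1$ and its volume measure is normalized to have mass one.

\begin{defn}\label{def:mix}
Let $F$ be a compact smooth manifold without boundary, possibly disconnected or finite, and let $w\in F$ have a smooth positive density.
A family $(\pi_\theta)_{\theta\in\Theta}$ of laws on $\R^d$, with supports $M_\theta$, is a smooth mixing family if the following conditions hold.
\begin{itemize}
\item Near each point of $\Theta$ there is a smooth map $x(\theta,w)$ such that $x(\theta,\cdot)$ embeds $F$ in $\R^d$ and $x(\theta,w)\sim\pi_\theta$.
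\item The set $\Tot:=\{(\theta,x):x\in M_\theta\}$ is connected.
\end{itemize}
For $\sigma\ge0$, the associated Gaussian mixture is $q_\theta:=\pi_\theta*\N(0,\sigma^2I)$.
\end{defn}

The first condition makes $\Tot$ a smooth fiber bundle over $\Theta$.
The second says that the means cannot be split into separated groups consistently for all $\theta$.
Each $M_\theta$ may still be disconnected.
Compactness and the tubular neighborhood theorem give the following facts.

\begin{property}\label{prop:geom}
There are constants $R,L,\rho_0>0$ with the following properties.
\begin{itemize}
\item Every $x\in M_\theta$ satisfies $|x|\le R$.
\item Along a path of length $\ell$ in $\Theta$, the local maps move each point of $M_\theta$ by at most $L\ell$ and preserve the mass of each connected component.
\item On the set where $\dist(z,M_\theta)<\rho_0$, the nearest point $\Pi_\theta(z)\in M_\theta$ is unique and smooth in $(\theta,z)$.
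In particular, distinct components of $M_\theta$ are at least $2\rho_0$ apart.
\end{itemize}
\end{property}

The positive constants $c$ and $C$ may change from line to line.
They may depend on the mixing family and on the order of the moment, but never on $\sigma$ or on the sampling error.

\section{Stein Fields and Reparameterizations}

\begin{defn}
A Stein field is a family of linear maps $v_\theta(z):T_\theta\Theta\to\R^d$ such that \eqref{eq:stein} holds for every continuously differentiable Lipschitz function $h$.
\end{defn}

\begin{defn}
A sampler $Z$ is a $\delta$-reparameterization if, for almost every $\theta$, the total variation distance between the law of $Z_\theta$ and $q_\theta$ is at most $\delta$.
When $\delta=0$, we call it a reparameterization.
\end{defn}

The reparameterization gradient is $(\nabla Z_\theta)^T\nabla_zh(Z_\theta)$.
The quantity $\E|\nabla Z_\theta|^2$ bounds its second moment for every $1$-Lipschitz $h$.
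It also equals the sum of the second moments over the $d$ coordinate functions $h(z)=z_i$.
For our families the true gradients of these functions are bounded.
Hence a large value of $\E|\nabla Z_\theta|^2$ for an exact sampler means a large variance for a linear $h$.

A reparameterization with locally integrable $\E|\nabla Z_\theta|$ gives the Stein field $\E[\nabla Z_\theta\mid Z_\theta=z]$ for almost every $\theta$.
By Jensen's inequality, this step does not increase any moment of order at least one.
We study the loss in the opposite direction.

\section{Bounds for Finite Gaussian Mixtures}

We start with a case that needs only one-dimensional calculus.
Let $K=2n$, and define
\[
a_j:=\frac n\pi\Big(\cos\frac{\pi j}n,\ \sin\frac{\pi j}n\Big),\qquad
q_\alpha:=\sum_{j\in\mathbb Z/K\mathbb Z}\alpha_j\,\N(a_j,I_2).
\]
The components are fixed, and the parameter is the weight vector $\alpha$.

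\begin{theorem}\label{thm:ring}
{\bf (Exponential Gap for Mixture Weights):}
For large $n$, there is a closed polygonal curve $\alpha(t)$, $0\le t\le n$, in the interior of the simplex, with speed between $1/2$ and $1$, for which the following statements hold.
\begin{enumerate}
\item Away from the corners, the family $q_{\alpha(t)}$ has a Stein field with $\E|v_t|^2\le 4e$.
\item Let $Z$ be a sampler that has law $q_\alpha$ on the curve and is almost surely absolutely continuous along it. As $K\to\infty$,
\[
\frac1n\int_0^n\E\Big|\frac{d}{dt}Z_{\alpha(t)}\Big|^2dt\ \ge\ \exp\Big((1-o(1))\frac{K^2}{8\pi^2}\Big).
\]
\end{enumerate}
\end{theorem}

The curve rotates two antipodal modes by half a turn, so it ends at the distribution where it started.
The Stein field simply follows the modes.
A sampler must also return every sample to its starting point, so samples have to cross the region of low density between the modes.
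The theorem applies in particular to the implicit reparameterization trick, which differentiates the smooth sampler obtained by inverting conditional distribution functions.
The proof is in Appendix \ref{app:ring}.

\section{Bounds for General Gaussian Mixtures}\label{sec:general}

We now fix a smooth mixing family.
First, we note that the mixture identity of \citet{lin} can be glued across $\Theta$.

\begin{lemma}\label{lem:stein}
{\bf (Bonnet's Theorem):}
For every $\sigma\ge0$, the family $q_\theta$ has a Stein field with $|v_\theta(z)|\le C$.
\end{lemma}

To see this, cover $\Theta$ by finitely many local maps $x_i$ and take a subordinate partition of unity $\chi_i$.
Differentiating $\E[h(x_i(\theta,w)+\sigma G)]$ shows that each conditional expectation in
\[
v_\theta(z):=\sum_i\chi_i(\theta)\,\E\big[\nabla_\theta x_i(\theta,w)\,\big|\,x_i(\theta,w)+\sigma G=z\big]
\]
satisfies \eqref{eq:stein} on the domain of $x_i$.
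A convex combination of such fields also satisfies \eqref{eq:stein}.
In practice, one can draw $i$ with probability $\chi_i(\theta)$ and differentiate the $i$-th local sampler.

Samplers cannot be averaged in this way, since averaging changes their law.
The following integer measures the obstruction.

\begin{defn}
A selection over a set $A\subset\Theta$ is a continuous map $s:A\to\R^d$ with $s(\theta)\in M_\theta$.
Let $\Tri$ be a smooth triangulation of $\Theta$, and let $\Tri^j$ be the union of its simplices of dimension at most $j$.
The index $k$ is the least $j$ for which there is no selection over $\Tri^j$.
If there is a selection over $\Theta$, we set $k=\infty$.
\end{defn}

The index does not depend on the triangulation, and $k=1$ exactly when $M_\theta$ is disconnected (Appendix \ref{app:prelim}).
We define the optimal $r$-th moment by
\[
\cost_r(\sigma,\delta):=\inf_Z\ \operatorname*{ess\,sup}_{\theta\in\Theta}\ \E|\nabla Z_\theta|^r ,
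\]
where $Z$ ranges over all $\delta$-reparameterizations of $q_\theta$.
Our main result is the following.

\begin{theorem}\label{thm:main}
{\bf (Optimal Reparameterization):}
Let $r>1$. If $r<k$, then $\cost_r(\sigma,0)\le C$ for all $\sigma\ge0$.
If $r\ge k$, define
\[
\Gamma(\eta):=\begin{cases}\log(1/\eta),&r=k,\\ \eta^{\,1-r/k},&r>k,\end{cases}
\qquad\Gamma(0):=\infty .
\]
Then, for all $\sigma,\delta\in[0,c]$,
\[
c\,\Gamma\big(\delta+e^{-c/\sigma^2}\big)\ \le\ \cost_r(\sigma,\delta)\ \le\ C\,\Gamma\big(\delta+e^{-C/\sigma^2}\big),
\]
where the exponentials are zero when $\sigma=0$.
The lower bound also holds when the essential supremum over $\theta$ is replaced by the average.
\end{theorem}

The lower bound comes from the next lemma, which uses only that samples are rarely far from $M_\theta$.

\begin{lemma}\label{lem:lower}
Let $r>1$, $r\ge k$ and $0<\rho<\rho_0$.
There is $c>0$, depending also on $\rho$, such that every sampler $Z$ and every $\eta\in[0,c]$ satisfy
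\[
\int_\Theta\PP\big(\dist(Z_\theta,M_\theta)>\rho\big)\,d\theta\le\eta
\quad\Longrightarrow\quad
\int_\Theta\E|\nabla Z_\theta|^r\,d\theta\ge c\,\Gamma(\eta).
\]
\end{lemma}

The idea is to average a path of the sampler over balls of radius $t$.
Wherever the path varies slowly and stays near $M_\theta$, the average projects to a selection.
This must fail on a set of volume at least $ct^k$, at every scale $t$.
The proof is in Appendix \ref{app:lower}.

The upper bound starts from a random map whose singular set has the matching size.

\begin{lemma}\label{lem:singular}
There are random maps $\theta\mapsto X_\theta\in\R^d$ and $\theta\mapsto B_\theta\in[0,1]$ with the following properties.
\begin{itemize}
\item For every $\theta$, we have $X_\theta\sim\pi_\theta$, and $|X_\theta|\le R$ always.
\item The map $B$ is $C$-Lipschitz and $\PP(B_\theta\le t)\le Ct^k$ for all $\theta$ and $t$. If $k=\infty$, then $B\equiv1$.
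\item On the set $\{B>0\}$, the map $X$ is locally Lipschitz and $|\nabla X_\theta|\le C/B_\theta$.
\end{itemize}
\end{lemma}

The proof is in Appendix \ref{app:singular}.
To obtain Theorem \ref{thm:main}, we cut off the singularity and then restore the exact law by a transport map, as shown in Appendix \ref{app:main}.
The case $r=2$ and $\delta=0$ gives the table in the introduction.

\begin{corollary}
{\bf (Variance):}
For small $\sigma>0$, we have
\begin{align*}
e^{c/\sigma^2}\le\cost_2(\sigma,0)&\le e^{C/\sigma^2}&&\text{if }k=1,\\
c\,\sigma^{-2}\le\cost_2(\sigma,0)&\le C\sigma^{-2}&&\text{if }k=2,\\
\cost_2(\sigma,0)&\le C&&\text{if }k\ge3.
\end{align*}
\end{corollary}

The case $\sigma=0$ describes conditional generators for data on a manifold.
Together with Lemma \ref{lem:singular}, it shows that the best tail exponent of the gradient is an integer.

\begin{corollary}
{\bf (Tails and Accuracy):}
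Let $\sigma=0$ and $2\le k<\infty$.
Some reparameterization satisfies $\PP(|\nabla Z_\theta|>t)\le Ct^{-k}$, and every reparameterization has $\int\E|\nabla Z_\theta|^kd\theta=\infty$.
If a small total variation error $\delta$ is allowed, the optimal $k$-th moment is of order $\log(1/\delta)$, and the optimal $r$-th moment is of order $\delta^{1-r/k}$ for $r>k$.
\end{corollary}

The gaps do not require a curved parameter space.
The next statement is proved in Appendix \ref{app:euclid}.

\begin{corollary}\label{cor:euclid}
{\bf (Euclidean Parameters):}
For $N=2$ and $N=3$, there are smooth families of Gaussian mixtures on $\R^N$, with parameter in $\R^N$ and component variance $\sigma^2$, that have Stein fields bounded uniformly in the parameter and in $\sigma$.
For small $\sigma>0$, every reparameterization has mean second moment over a fixed ball at least $e^{c/\sigma^2}$ when $N=2$, and at least $c\sigma^{-2}$ when $N=3$.
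\end{corollary}

Theorem \ref{thm:main} does not identify the constant in the exponent.
We can identify it in the following family, which realizes every finite index.

\begin{example}\label{ex:sphere}
Let $\Theta$ be the set of $m$-dimensional subspaces of $\R^d$, where $1\le m<d$, and let $\pi_\theta$ be uniform on the unit sphere of $\theta$.
Then $k=m$, and for $r>m$,
\[
\lim_{\sigma\downarrow0}\ 2\sigma^2\log\cost_r(\sigma,0)=\frac rm-1 .
\]
For $m=2$, every $q_\theta$ has Poincar\'e constant at most $1+\sigma^2$, yet $\cost_2(\sigma,0)$ is of order $\sigma^{-2}$.
The details are in Appendix \ref{app:sphere}.
\end{example}

\section{Bounds for an Exponential Family}

Lemma \ref{lem:lower} does not use the mixture structure, so it also applies to exponential families.
The Bingham distribution \citep{bingham} has density proportional to $\exp(z^TAz)$ on the unit sphere of $\R^d$.
Its natural parameter $A$ ranges over the symmetric matrices.
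We restrict it to $A=\beta P_\theta$, where $P_\theta$ is the orthogonal projection onto an $m$-dimensional subspace $\theta$ and $1\le m<d$.

\begin{theorem}\label{thm:bingham}
{\bf (Gap for the Bingham Family):}
As a family in $\theta$, these distributions have a Stein field bounded uniformly in $\beta$.
For large $\beta$, every reparameterization satisfies
\[
\int_\Theta\E|\nabla Z_\theta|^2d\theta\ \ge\
\begin{cases}c\,e^{\beta/16},&m=1,\\ c\,\beta,&m=2.\end{cases}
\]
\end{theorem}

Any exact sampler that is locally Lipschitz in $A$ restricts to such a reparameterization.
The proof is in Appendix \ref{app:bingham}.

\appendix

\section{Gradient Bounds for Finite Gaussian Mixtures}\label{app:ring}

\subsection{Proof of Theorem \ref{thm:ring}}

\begin{proof}
In this proof, let $R:=n/\pi\ge3$ and $\eta:=e^{-R^2}$.
For an integer $j$, the vector $\alpha(j)$ puts weight $(1-\eta)/2$ on each of the components $j$ and $j+n$, and spreads the remaining weight $\eta$ uniformly over all components.
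We interpolate linearly between integers.
Then $\alpha(n)=\alpha(0)$, and the speed is $1-\eta$.

We first construct the Stein field.
Let $\gamma$ be the standard Gaussian density on $\R^2$.
For $t\in(j,j+1)$, define
\[
J_l(z):=\frac{1-\eta}2\,(a_{l+1}-a_l)\int_0^1\gamma\big(z-a_l-s(a_{l+1}-a_l)\big)\,ds,
\qquad v_t:=\frac{J_j+J_{j+n}}{q_{\alpha(t)}}.
\]
By the fundamental theorem of calculus,
\[
\int\langle J_l,\nabla h\rangle\,dz=\frac{1-\eta}{2}\,\E\big[h(a_{l+1}+G)-h(a_l+G)\big].
\]
Summing over $l\in\{j,j+n\}$ gives \eqref{eq:stein}.

For each such $l$, one of the components $l$ and $l+1$ has weight at least $(1-\eta)/4$.
We also have $|a_{l+1}-a_l|\le1$ and $\int\gamma(z-a')^2/\gamma(z-a)\,dz=e^{|a-a'|^2}$.
Jensen's inequality in $s$ therefore gives $\int|J_l|^2/q_{\alpha(t)}\le e$.
Hence $\E|v_t|^2\le4e$.

For the lower bound, write $Z_t:=Z_{\alpha(t)}$ and
\[
\xi_t:=\big\langle Z_t,\ (\cos(t/R),\sin(t/R))\big\rangle .
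\]
Since $Z_n=Z_0$, we have $\xi_n=-\xi_0$.
For $t\in[j,j+1]$, the means of the components $j$, $j+1$, $j+n$ and $j+n+1$ have projections of absolute value at least $R\cos(1/R)\ge R-1$.
Consequently,
\[
\PP(|\xi_t|\le1)\le\tfrac12e^{-(R-2)^2/2}+\eta\le e^{-(R-2)^2/2}=:\kappa .
\]
Let $g(x):=\max(-1,\min(x,1))$.
By absolute continuity,
\[
2|g(\xi_0)|=|g(\xi_n)-g(\xi_0)|\le\int_0^n\mathbf 1\{|\xi_t|\le1\}\,|\dot\xi_t|\,dt .
\]
Moreover, $|\dot\xi_t|\le|\dot Z_t|+|Z_t|/R$ and $\E|Z_t|^2=R^2+2\le4R^2$.
Taking expectations and applying the Cauchy--Schwarz inequality, we obtain
\[
\Big(\frac1n\int_0^n\E|\dot Z_t|^2dt\Big)^{1/2}\ \ge\ \frac{2(1-\kappa)}{n\sqrt\kappa}-2 .
\]
The claim follows because $R=K/(2\pi)$.
\end{proof}

\section{Gradient Bounds for General Gaussian Mixtures}

\subsection{Preliminaries}\label{app:prelim}

We first check that the index is well defined.
Let $\Tri_1$ and $\Tri_2$ be two triangulations.
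By cellular approximation, the inclusion of $\Tri_2^j$ in $\Theta$ is homotopic to a map into $\Tri_1^j$.
A selection over $\Tri_1^j$ lifts this map to $\Tot$.
The homotopy lifting property of a fiber bundle then gives a selection over $\Tri_2^j$.

If the sets $M_\theta$ are connected, any choice at the vertices extends along the edges, so $k\ge2$.
Conversely, the components of the sets $M_\theta$ form a covering space of $\Theta$, which is connected because $\Tot$ is.
Loops in $\Theta$ therefore permute the components transitively.
A selection over $\Tri^1$ gives a component fixed by every loop, so there is only one component.
Thus $k=1$ exactly when $M_\theta$ is disconnected.

We also need a random diffeomorphism $\phi$ of $\Theta$.
Take smooth vector fields $V_1,\dots,V_N$ that span every tangent space.
Let $\phi$ be the time-one flow of $\sum_ia_iV_i$, where $a$ is uniform on a small ball of $\R^N$.
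For every $y$, the derivative of $a\mapsto\phi(y)$ at $a=0$ is onto.
By compactness, this map is a submersion on the ball, uniformly in $y$, if the ball is small enough.
Hence
\begin{equation}\label{eq:phi}
\phi\text{ is $C$-Lipschitz},\qquad \PP(\phi(y)\in A)\le C\vol(A)
\end{equation}
for all $y$ and all Borel sets $A$.
By shrinking the ball, we can make $\phi$ move points by less than any prescribed distance.

\subsection{Proof of Lemma \ref{lem:lower}}\label{app:lower}

\begin{proof}
Let $Q(\theta,t)$ denote a geodesic ball, and let $f_Q$ denote the average of $f$ over $Q$.
Fix a small $t_0>0$ with $Lt_0\le(\rho_0-\rho)/3$.
Balls $Q$ of radius $t\le2t_0$ have volume comparable to $t^p$ and satisfy the Poincar\'e inequality
\[
|u-u_Q|_Q\le C_1t\,|\nabla u|_Q .
\]
The maximal function $\mathcal Mf(\theta):=\sup_{t\le2t_0}|f|_{Q(\theta,t)}$ satisfies the Hardy--Littlewood inequality $\|\mathcal Mf\|_r\le C\|f\|_r$, since $r>1$.

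Fix $u\in W^{1,1}(\Theta;\R^d)$ and let $A:=\{\theta:\dist(u(\theta),M_\theta)>\rho\}$.
We claim that, for $0<t\le t_0$,
\begin{equation}\label{eq:weak}
\vol\{\mathcal M|\nabla u|\ge c/t\}\ \ge\ c\,t^k-C\vol(A).
\end{equation}
Let $\kappa:=(\rho_0-\rho)/(6C_1)$.
Let $S$ be the set of $\theta$ for which the ball $Q=Q(\theta,t)$ satisfies
\[
|\nabla u|_Q\ge\kappa/t\qquad\text{or}\qquad\vol(A\cap Q)\ge\tfrac12\vol(Q).
\]
The function $\bar u(\theta):=u_{Q(\theta,t)}$ is continuous.
If $\theta\notin S$, the Poincar\'e and Markov inequalities give a point $\theta'\in Q\setminus A$ with $|u(\theta')-\bar u(\theta)|\le2C_1\kappa$.
By Property \ref{prop:geom},
\[
\dist(\bar u(\theta),M_\theta)\le2C_1\kappa+\rho+Lt<\rho_0 .
\]
So $\theta\mapsto\Pi_\theta(\bar u(\theta))$ is a selection over $\Theta\setminus S$.
For every outcome of $\phi$, the set $\phi(\Tri^k)$ is the $k$-skeleton of a triangulation, and it admits no selection.
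Therefore $S$ meets $\phi(\Tri^k)$.

Let $S^+$ be the open $t$-neighborhood of $S$.
By \eqref{eq:phi}, the set $\phi^{-1}(S^+)$ contains a ball of radius $t/C$ centered on $\Tri^k$.
Every point of $\Tri^k$ lies in a $k$-simplex.
Hence the $k$-dimensional measure of $\Tri^k\cap\phi^{-1}(S^+)$ is at least $ct^k$.
By Fubini's theorem and \eqref{eq:phi}, its expectation over $\phi$ is at most $C\vol(S^+)$.
We conclude that $\vol(S^+)\ge ct^k$.

If $\theta\in S^+$, then $Q(\theta,2t)$ contains a ball of radius $t$ centered in $S$.
Thus either $\mathcal M|\nabla u|(\theta)\ge c/t$ or $\vol(A\cap Q(\theta,2t))\ge ct^p$.
Since
\[
\int_\Theta\vol(A\cap Q(\theta,2t))\,d\theta\le Ct^p\vol(A),
\]
the second alternative holds on a set of volume at most $C\vol(A)$.
This proves \eqref{eq:weak}.

Now apply \eqref{eq:weak} to the paths of $Z$ and take expectations.
We have $\E\vol(A)\le\eta$.
With $t_1:=C\eta^{1/k}$ for a large enough $C$, it follows that
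\[
\E\vol\{\mathcal M|\nabla Z|\ge c/t\}\ge c\,t^k\qquad\text{for }t_1<t\le t_0 .
\]
The maximal inequality and the layer-cake formula give
\[
\int_\Theta\E|\nabla Z_\theta|^rd\theta\ \ge\ c\,\E\int_\Theta(\mathcal M|\nabla Z|)^rd\theta\ \ge\ c\int_{t_1}^{t_0}t^{k-r-1}dt .
\]
For small $\eta$, including $\eta=0$, the last expression is at least $c\,\Gamma(\eta)$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:singular}}\label{app:singular}

We first show that one point of $M_\theta$ can be turned into an exact sample in a Lipschitz way.

\begin{lemma}\label{lem:resample}
There is a random $C$-Lipschitz map $\Phi:\Tot\to\R^d$ such that $\Phi(\theta,x)$ has the law $\pi_\theta$ conditioned on the component of $M_\theta$ that contains $x$.
\end{lemma}

\begin{proof}
If $F$ is finite, take $\Phi(\theta,x)=x$.
Otherwise, let $\xi_1,\xi_2,\dots$ be independent, with a smooth density $\varrho$ on $\R^d$ that is positive exactly on the open ball of radius $\rho_0/2$.
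Define
\[
y_0:=x,\qquad y_i:=\Pi_\theta(y_{i-1}+\xi_i).
\]
This chain stays in the component of $x$, because $s\mapsto\Pi_\theta(y_{i-1}+s\xi_i)$ is continuous on $[0,1]$.
Its transition density from $y$ to $y'$, with respect to the volume of $M_\theta$, is
\[
\int\varrho(y'+\zeta-y)\,J_\theta(y',\zeta)\,d\zeta .
\]
Here $\zeta$ ranges over the normal vectors at $y'$ of length less than $\rho_0$, and $J_\theta>0$ is the Jacobian of tubular coordinates.
The integrand vanishes for $|\zeta|\ge\rho_0/2$.
So the density is smooth in $(\theta,y,y')$, and it is positive when $|y-y'|<\rho_0/2$.

The intrinsic diameters of the components are uniformly bounded.
Hence, for some fixed $N$, the density $f_0$ of $y_N$ is positive on the whole component and smooth in all its variables.
Let $f_1$ be the density of the conditioned law $\pi_\theta$.
Following \citet{moser}, solve $\Delta\psi=f_0-f_1$ on the component, with $\psi$ of mean zero.
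The time-one map of the vector field
\[
\frac{\nabla\psi}{(1-t)f_0+tf_1},\qquad 0\le t\le1,
\]
transports $f_0$ to $f_1$.
Let $\Phi(\theta,x)$ be the image of $y_N$ under this map.

The solution $\psi$ depends smoothly on $(\theta,x)$ by elliptic regularity.
Therefore $\Phi$ is a smooth function of $(\theta,x,\xi_1,\dots,\xi_N)$ on a compact set, which gives the Lipschitz bound.
\end{proof}

Now we prove Lemma \ref{lem:singular}.

\begin{proof}
A selection over a skeleton can be made Lipschitz: approximate it uniformly within $\rho_0/2$ by a Lipschitz map, and apply $\Pi_\theta$.
If $k=\infty$, take a Lipschitz selection $s$ over $\Theta$ and set $X_\theta:=\Phi(\theta,s(\theta))$.
The sets $M_\theta$ are connected in this case, so $X_\theta\sim\pi_\theta$.

Suppose that $k\le p$.
Choose $\ell>0$ with $2L\ell\le\rho_0/2$.
Take a triangulation whose simplices have diameter at most $\ell$, and take $\phi$ so that it moves points by at most $\ell$.
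If $k\ge2$, let $s$ be a Lipschitz selection over $\Tri^{k-1}$.
If $k=1$, draw $s(y)\sim\pi_y$ at each vertex $y$.
We take $s$, $\phi$ and $\Phi$ to be independent.

Each $p$-simplex of the barycentric subdivision has vertices $c_0,\dots,c_p$, where $c_j$ is the barycenter of a $j$-simplex of $\Tri$.
For a point $y=\sum_j\lambda_jc_j$ of this simplex, define
\[
b(y):=\sum_{j<k}\lambda_j,\qquad
\tau(y):=\frac1{b(y)}\sum_{j<k}\lambda_jc_j\in\Tri^{k-1}\quad\text{if }b(y)>0 .
\]
These definitions agree on common faces.
A smooth triangulation is bi-Lipschitz, so $b$ is Lipschitz and $\tau$ is locally Lipschitz with constant $C/b$.
The condition $b\le t$ confines $k$ of the $p+1$ barycentric coordinates to $[0,t]$.
Hence $\vol\{b\le t\}\le Ct^k$.

Define
\[
B_\theta:=b(\phi(\theta)),\qquad
X_\theta:=\Phi\Big(\theta,\ \Pi_\theta\big(s(\tau(\phi(\theta)))\big)\Big),
\]
and set $X_\theta:=0$ where $B_\theta=0$.
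The point $y=\tau(\phi(\theta))$ is within $2\ell$ of $\theta$.
So $s(y)$ is within $\rho_0/2$ of $M_\theta$, where $\Pi$ has bounded derivatives.
The bound on $\PP(B_\theta\le t)$ follows from \eqref{eq:phi}, and the bound on $\nabla X$ follows from the chain rule.

It remains to check the law of $X_\theta$.
If $k\ge2$, then $M_\theta$ is connected and Lemma \ref{lem:resample} gives $X_\theta\sim\pi_\theta$.
If $k=1$, Property \ref{prop:geom} shows that $\Pi_\theta$ sends each component of $M_y$ into the corresponding component of $M_\theta$, which has the same mass.
Thus the component is chosen with the correct probability, and again $X_\theta\sim\pi_\theta$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

\begin{proof}
\emph{Lower bound.}
Let $\rho=\rho_0/2$.
For small $\sigma$ and almost every $\theta$, a $\delta$-reparameterization satisfies
\[
\PP(\dist(Z_\theta,M_\theta)>\rho)\le\delta+\PP(\sigma|G|>\rho)\le\delta+e^{-\rho^2/(4\sigma^2)} .
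\]
The lower bound follows from Lemma \ref{lem:lower}.

\medskip\noindent
\emph{Cutting off the singularity.}
Take $X$ and $B$ from Lemma \ref{lem:singular}.
For $0<\varepsilon\le1/2$, define
\[
X^\varepsilon_\theta:=\min(1,B_\theta/\varepsilon)\,X_\theta .
\]
This map is Lipschitz, and
\begin{equation}\label{eq:cut}
|\nabla X_\theta^\varepsilon|\le\frac{C}{\max(B_\theta,\varepsilon)},\qquad
\PP(X^\varepsilon_\theta\ne X_\theta)\le C\varepsilon^k .
\end{equation}
If $k\ge2$, then $\E[1/B_\theta]\le C$, so $1/B$ is almost surely integrable over $\Theta$.
Letting $\varepsilon\downarrow0$ and using dominated convergence shows that $X$ has paths in $W^{1,1}(\Theta)$.

If $1<r<k$, then $\E[B_\theta^{-r}]\le C$.
In this case $X_\theta+\sigma G$ is a reparameterization with bounded $r$-th moment, which proves the first assertion.

From now on, let $r\ge k$.
By \eqref{eq:cut} and the tail bound for $B_\theta$,
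\begin{equation}\label{eq:cutmoment}
\E|\nabla X_\theta^\varepsilon|^r\le C+C\int_\varepsilon^1t^{k-r-1}dt\le C\,\Gamma(\varepsilon^k).
\end{equation}
For $\delta>0$, take $\varepsilon=c\delta^{1/k}$.
The sampler $X^\varepsilon_\theta+\sigma G$ then gives $\cost_r(\sigma,\delta)\le C\,\Gamma(\delta)$.

The function $\Gamma$ is decreasing, and $\Gamma(\eta)\le C\,\Gamma(2\eta)$ for $\eta\le1/4$.
It therefore remains to prove that
\begin{equation}\label{eq:exact}
\cost_r(\sigma,0)\le C\,\Gamma\big(e^{-C/\sigma^2}\big)\qquad\text{for }0<\sigma\le1 .
\end{equation}

\medskip\noindent
\emph{Restoring the exact law.}
We start from a sampler $U_\theta+\sigma G$ and transport it to $q_\theta$.
We choose $U$ and a number $\eta$ as follows.
\begin{itemize}
\item If $r>k$, let $U:=0$ and $\eta:=1$.
\item If $r=k$, so that $k\ge2$, let $U:=X^\varepsilon$ and $\eta:=\varepsilon$, with $\varepsilon$ chosen below.
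\end{itemize}
For $0\le t\le1$, write $D_\theta:=X_\theta-U_\theta$ and $Y_{\theta,t}:=U_\theta+tD_\theta$.
Define
\[
\nu_t(\theta,z):=\frac{\E[D_\theta\,e^{\Lambda}]}{\E[e^{\Lambda}]},\qquad
\Lambda:=\frac{\langle z,Y_{\theta,t}\rangle-|Y_{\theta,t}|^2/2}{\sigma^2}.
\]
The density $f_t$ of $Y_{\theta,t}+\sigma G$ satisfies $\partial_tf_t+\dv(f_t\nu_t)=0$.
We have $|\nu_t|\le2R$.
The derivative $\nabla_z\nu_t$ is $\sigma^{-2}$ times the cross-covariance of $D_\theta$ and $Y_{\theta,t}$ under the law tilted by $e^\Lambda$.
Hence $\nu_t$ is $(2R^2/\sigma^2)$-Lipschitz in $z$.
Its time-one flow $T_\theta$ transports $f_0$ to $f_1=q_\theta$, and so
\[
Z_\theta:=T_\theta(U_\theta+\sigma G)\sim q_\theta .
\]

To differentiate $\nu_t$ in $\theta$, we use the bounds
\begin{equation}\label{eq:small}
\E|\nabla Y_{\theta,t}|\le C,\qquad
\E\big[\,|D_\theta|+|\nabla D_\theta|+|D_\theta|\,|\nabla Y_{\theta,t}|\,\big]\le C\eta .
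\end{equation}
When $U=0$, the field $\nu_t$ depends only on the law $\pi_\theta$.
We may then replace $X_\theta$ by a local smooth map $x(\theta,w)$, for which \eqref{eq:small} is immediate.
When $U=X^\varepsilon$, the first expectation is at most $C\,\E[1/B_\theta]\le C$.
The second is at most
\[
C\,\E\big[B_\theta^{-1}\mathbf 1\{B_\theta\le\varepsilon\}\big]\le C\sum_{j\ge0}(2^{-j}\varepsilon)^{k-1}\le C\varepsilon .
\]

In both cases, the maps used are almost surely continuous at each fixed $\theta$.
So the numerator and denominator of $\nu_t$ are continuous in $\theta$, and their weak derivatives are obtained by differentiating under the expectation.
We have
\[
|\Lambda|+|\nabla_z\Lambda|\le\frac{C(1+|z|)}{\sigma^2},\qquad
|\nabla_\theta\Lambda|\le\frac{C(1+|z|)}{\sigma^2}\,|\nabla Y_{\theta,t}| .
\]
The quotient rule and \eqref{eq:small} give
\[
|\nabla_z\nu_t|+|\nabla_\theta\nu_t|\le\eta\exp\big(C(1+|z|)/\sigma^2\big),
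\]
with $C$ independent of $\varepsilon$.

For every $\theta$, the trajectory that starts at $U_\theta+\sigma G$ stays in the ball of radius $3R+\sigma|G|$.
On this ball, both derivatives of $\nu_t$ are bounded by
\[
H:=\eta\exp\big(C/\sigma^2+C|G|/\sigma\big),\qquad\text{and}\qquad\E[H^r]\le\eta^re^{C/\sigma^2}.
\]
By Gr\"onwall's inequality, $Z$ has Lipschitz paths and
\begin{equation}\label{eq:gronwall}
|\nabla Z_\theta|\le C\,(|\nabla U_\theta|+H)\exp\big(\min\{H,\,2R^2/\sigma^2\}\big).
\end{equation}

If $r>k$, then \eqref{eq:gronwall} gives $\E|\nabla Z_\theta|^r\le e^{C/\sigma^2}$, which proves \eqref{eq:exact}.

If $r=k$, we separate the events $H\le1$ and $H>1$ and use that $H$ is independent of $U$.
This gives
\[
\E|\nabla Z_\theta|^r\le C\big(1+\E|\nabla X^\varepsilon_\theta|^r\big)\big(1+e^{2rR^2/\sigma^2}\,\E[H^r]\big).
\]
Take $\varepsilon=e^{-C_2/\sigma^2}$, with $C_2$ so large that the last factor is at most $2$.
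By \eqref{eq:cutmoment}, we obtain $\E|\nabla Z_\theta|^r\le C/\sigma^2$, which again proves \eqref{eq:exact}.
\end{proof}

\subsection{Proof of Corollary \ref{cor:euclid}}\label{app:euclid}

\begin{proof}
Let $\Theta$ be the unit sphere of $\R^N$.
For $N=2$, let $\pi_\theta$ be uniform on the two complex square roots of $\theta$, so that $k=1$.
For $N=3$, let $\pi_\theta$ be uniform on the great circle orthogonal to $\theta$.
Then $k=2$ by the hairy ball theorem.

Let $\chi:[0,\infty)\to[0,1]$ be smooth, equal to one near $1$, and supported in $[1/2,2]$.
For $y\in\R^N$, let $q_y$ be the law of $\chi(|y|)X+\sigma G$ with $X\sim\pi_{y/|y|}$, and let $q_0=\N(0,\sigma^2I)$.
The construction in Lemma \ref{lem:stein} gives a bounded Stein field.

Let $Z$ be a reparameterization, and let $\rho=\rho_0/2$.
By Fubini's theorem and smooth approximation, $\theta\mapsto Z_{\theta+a}$ is a sampler on $\Theta$ for almost every $a$.
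It has the law $q_{\theta+a}$ for almost every $\theta$, and its derivative is bounded by $|\nabla Z_{\theta+a}|$.
For $a$ in a small fixed ball, all the means of $q_{\theta+a}$ are within $\rho/2$ of $M_\theta$.
We apply Lemma \ref{lem:lower} with $r=2$ and $\eta=\PP(\sigma|G|>\rho/2)$, and then integrate over $a$.
\end{proof}

\subsection{Example \ref{ex:sphere}}\label{app:sphere}

Local orthonormal frames give the maps in Definition \ref{def:mix}.
The set $\Tot$ is connected because $SO(d)$ acts transitively on it.
With $P_\theta$ the orthogonal projection onto $\theta$, we have $\Pi_\theta(z)=P_\theta z/|P_\theta z|$, and we may take $\rho_0=1$.

\medskip\noindent
\emph{The index.}
Every map from a sphere of dimension at most $m-2$ into $S^{m-1}$ is null-homotopic.
So a selection can be built over $\Tri^{m-1}$ one simplex at a time.

The top Stiefel--Whitney class of the bundle with fiber $\theta$ is nonzero.
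Indeed, over the hyperplanes of a fixed $\R^{m+1}$, this bundle is the complement of the tautological line bundle on $\R P^m$.
Its total class there is $1+a+\dots+a^m$, where $a$ generates the cohomology modulo two \citep[Section 4]{ms}.
Restriction to $\Tri^m$ is injective on cohomology of degree $m$.
Hence there is no selection over $\Tri^m$, and $k=m$.

\medskip\noindent
\emph{The Poincar\'e constant.}
The uniform law on a unit circle has Poincar\'e constant at most one by Wirtinger's inequality.
The Gaussian has constant $\sigma^2$, and these constants are subadditive under convolution.

\medskip\noindent
\emph{The exponent.}
For any $\rho<1$, we have $\PP(\sigma|G|>\rho)=\exp(-(\rho^2+o(1))/(2\sigma^2))$.
Lemma \ref{lem:lower} shows that the lower limit is at least $(r/m-1)\rho^2$, and we let $\rho\uparrow1$.

For the upper limit, let $f_1$ and $F_1$ be the density and distribution function of $|P_\theta z|$ under $q_\theta$.
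Let $f_0$ and $F_0$ be those of $|P_\theta G|$.
With $\psi:=F_1^{-1}\circ F_0$, define
\[
Z_\theta:=\psi(|P_\theta G|)\,\frac{P_\theta G}{|P_\theta G|}+\sigma(I-P_\theta)G .
\]
By rotational symmetry, $Z_\theta\sim q_\theta$.
Writing $t=|P_\theta G|$ and $s=\psi(t)$, we have
\begin{equation}\label{eq:radial}
|\nabla Z_\theta|\le C|G|\,\big(1+\psi'(t)+s/t\big),\qquad \psi'(t)=f_0(t)/f_1(s).
\end{equation}
For $w$ uniform on $S^{m-1}$,
\[
f_1(s)=c_m\sigma^{-m}s^{m-1}e^{-(s-1)^2/(2\sigma^2)}\,\E\big[e^{s(w_1-1)/\sigma^2}\big].
\]
The last factor decreases in $s$, and it lies between $c\sigma^{m-1}$ and $1$ for $s\le1$.
Below, $\lesssim$ hides constants and fixed powers of $1/\sigma$.

For $s\le1$, this formula gives $F_1(s)\lesssim sf_1(s)$ and $F_1(s)\gtrsim s^me^{-1/(2\sigma^2)}$.
We also have $tf_0(t)\le mF_0(t)\le Ct^m$ and $F_0(t)=F_1(s)$.
Therefore
\[
\psi'(t)\lesssim s/t\lesssim\min\big\{1/t,\ e^{1/(2m\sigma^2)}\big\}.
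\]
For $s>1$, we have $1-F_1(s)\le Cf_1(s)$ and $f_0(t)\le C(1+t)(1-F_0(t))$.
Hence $\psi'(t)\le C(1+t)$.
Since $F_1(1)\ge c$, we have $t\ge c$ in this range, and so $s/t\le C(1+t)$ as well.

These bounds show that $Z$ has Lipschitz paths.
Finally, $|G|\le t+|(I-P_\theta)G|$, the two terms are independent, and $f_0(t)\le Ct^{m-1}e^{-t^2/2}$.
For $r>m$, \eqref{eq:radial} gives
\[
\E|\nabla Z_\theta|^r\lesssim1+\int_0^1\min\big\{1/t,\ e^{1/(2m\sigma^2)}\big\}^r\,t^{m-1}dt
\lesssim e^{(r/m-1)/(2\sigma^2)} .
\]

\section{Gradient Bounds for the Bingham Family}\label{app:bingham}

\subsection{Proof of Theorem \ref{thm:bingham}}

\begin{proof}
Let $\dot P$ be a tangent vector at $P=P_\theta$.
The matrix $\Omega:=\dot PP-P\dot P$ is skew-symmetric and satisfies $\Omega P-P\Omega=\dot P$.
The rotation $e^{t\Omega}$ sends the Bingham law with parameter $\beta P$ to the one with parameter $\beta e^{t\Omega}Pe^{-t\Omega}$.
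Hence $v_\theta(z)\dot P:=\Omega z$ is a Stein field, and it is bounded independently of $\beta$.

Let $M_\theta$ be the unit sphere of $\theta$, as in Example \ref{ex:sphere}, so that $k=m$ and $\rho_0=1$.
For a unit vector $z$,
\[
\dist(z,M_\theta)^2=2-2|Pz|\le2|(I-P)z|^2 .
\]
The density is proportional to $\exp(-\beta|(I-P)z|^2)$.
Its normalizing constant is at least $ce^{-\beta/16}$, as we see by integrating over the set $\{|(I-P)z|^2\le1/16\}$.
It follows that
\[
\PP\big(\dist(Z_\theta,M_\theta)>1/2\big)\le\PP\big(|(I-P)Z_\theta|^2>1/8\big)\le Ce^{-\beta/16}.
\]
Lemma \ref{lem:lower} with $r=2$ and $\rho=1/2$ gives both bounds.
\end{proof}

\end{document}
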